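# Variational Inequalities with Almost Monotone Operators and the Asymptotic Geometry of Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities on bounded closed convex subsets of a real reflexive Banach space $X$. The operator may be discontinuous and is only assumed to satisfy $\langle Bx-By,x-y\rangle\ge-\omega(\|x-y\|)\|x-y\|$, where $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. We ask how large a relaxation term $\varepsilon\|x-z\|$ is needed to make every such inequality solvable. We prove that a finite $\varepsilon$ suffices for every $\omega$ with $\omega(0+)=0$ if and only if $X^*$ is asymptotic $c_0$, and that a fixed multiple of the largest defect then suffices. Thus the Browder–Minty theorem is stable in this sense in Tsirelson's space, but not in infinite-dimensional Hilbert space. In every reflexive space we bound $\varepsilon$ through the value of a linear game on $X^*$. The bound has the exact order in Hilbert space, in $L_p$ and in every reflexive space with a symmetric basis. If $\omega(0+)>0$, a finite $\varepsilon$ exists only in finite dimensions.

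**Keywords:** Variational Inequality, Regularization Method, Non-Monotone Perturbation, Browder–Minty Theorem, Asymptotic Structure, Tsirelson Space

## 1. Introduction

Let $X\neq\{0\}$ be a real reflexive Banach space and let $D\subset X$ be closed and convex, of diameter at most $d$. Let $f:X\to(-\infty,+\infty]$ be convex and lower semi-continuous, with $D_f=\{x\in D:f(x)<\infty\}\ne\varnothing$. Given $B:D\to X^*$, we look for $z\in D_f$ such that

$$\langle Bx,x-z\rangle\ge f(z)-f(x)-\varepsilon\|x-z\|,\quad\forall x\in D.\tag{1}$$

We call such a point an *$\varepsilon$-solution*. For monotone $B$ one may take $\varepsilon=0$, by the theory of Minty, Browder, Hartman and Stampacchia [1] [2] [3].

The relaxation term comes from regularization. Liskovets [4] and Kinh [5] treat an operator $A$ that is known only through a non-monotone, discontinuous approximation $A_h$. With a constant error weight, their method is to solve

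$$\langle A_hx+\alpha Ux-y_\delta,x-z\rangle\ge f(z)-f(x)-\varepsilon\|x-z\|,\quad\forall x\in D,\tag{2}$$

where $U$ is the duality mapping. Theorems 2.1 and 3.5 of [5] give a solution for $\varepsilon\ge h$ when $A_h$ is within $h$ of a monotone operator $A$. The solution is borrowed from $A$. The property that can be tested directly on pairs of data is weaker, namely an inequality

$$\langle Bx-By,x-y\rangle\ge-\omega(\|x-y\|)\|x-y\|,\quad\forall x,y\in D.\tag{3}$$

We call such operators *$\omega$-monotone*. They can be arbitrarily far from all monotone operators (Remark 2.1). Does (3) alone make (1) solvable with a small $\varepsilon$? Put

$$R_X(\omega,d)=\inf\{\varepsilon\ge0:\ \text{(1) is solvable for all } D,f \text{ as above and all } B \text{ satisfying (3)}\}.$$

Conditions of type (3) were studied by Spingarn [6] and by Luc, Ngai and Théra [7]. Iusem, Kassay and Sosa [8] proved surjectivity theorems under a condition of this type in finite dimensions. In infinite dimensions, Dubinskii's theory [9], recently extended by Kasyanov [10], measures the defect by a compact seminorm. Without compactness one meets the Lipschitz maps of Lin and Sternfeld [11], which have no approximate fixed points.

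We show that the answer depends on the asymptotic structure of $X^*$, in the sense of Maurey, Milman and Tomczak-Jaegermann [12]. For moduli $\omega$ as in Definition 2.1, the results are as follows.

1) In every reflexive space, $R_X(\omega,d)\le CV_X(a)+3\omega(d)$. Here $a_j=\omega(4^{-j}d)$, and $V_X(a)$ is the value of a game which involves only the norm of $X^*$ (Theorem 2.1).

2) $R_X(\omega,d)$ is finite for all $d$ and all $\omega$ with $\omega(0+)=0$ if and only if $X^*$ is asymptotic $c_0$. In that case $R_X(\omega,d)\le C_X\,\omega(d)$ for all these $\omega$ (Theorem 3.2). Tsirelson's space [13] is an example. A different, metric characterization of reflexive asymptotic-$c_0$ spaces was found in [14].

3) The bound in 1) has the exact order in reflexive spaces with a symmetric basis, in Hilbert spaces and in $L_p$ (Theorem 3.1). For $1<p<\infty$ and $p'=p/(p-1)$ it gives
$$R_X(\omega,d)\asymp\Big(\int_0^d\omega(t)^s\,\frac{dt}t\Big)^{1/s},\tag{4}$$
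with $s=p'$ in $\ell_p$, $s=\min(2,p')$ in $L_p[0,1]$, and $s=2$ in infinite-dimensional Hilbert space.

4) If $\omega(0+)>0$, then $R_X(\omega,d)<\infty$ if and only if $\dim X<\infty$ (Theorem 3.3).

Section 2 proves the existence theorem and applies it to (2). Section 3 proves the lower bounds and the characterizations. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2. Solvability of the Relaxed Variational Inequality

**Definition 2.1** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. We write
$$\Omega(t)=t\omega(t),\quad\Omega(0)=0,\qquad r_j=4^{-j}d,\quad a_j=\omega(r_j)\quad(j\ge0).$$

The function $\Omega$ is continuous and nondecreasing. Since $\sqrt{\Omega(t)}/t$ is nonincreasing, $\sqrt\Omega$ is subadditive. Hence
$$\Omega(\lambda t)\le\lambda^2\Omega(t)\quad(\lambda\ge1),\qquad\Omega(s+t)\le2\Omega(s)+2\Omega(t).\tag{5}$$
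The quantity $R_X(\omega,d)$ is nondecreasing and positively homogeneous in $\omega$.

The next definition is a weighted form of the asymptotic game of [12].

**Definition 2.2** Let $a=(a_j)_{j\ge0}$ be any nonnegative sequence. In round $j$ the first player, knowing $q_0,\dots,q_{j-1}$, names a finite-dimensional subspace $F_j\subset X$. The second player answers with $q_j\in F_j^\perp\subset X^*$ such that $\|q_j\|\le a_j$. We let $V_X(a)\in[0,\infty]$ be the infimum of those $v$ for which the first player has a strategy ensuring
$$\|q_0+\dots+q_n\|\le v\quad\text{for all }n.$$
Let $1^k$ consist of $k$ ones followed by zeros. The space $X^*$ is *asymptotic $c_0$* if $\sup_kV_X(1^k)<\infty$.

We always have $V_X(a)\le\sum a_j$. In finite dimensions $V_X(a)=0$, so these spaces count as asymptotic $c_0$.

For $y\in D_f$, $z\in D$ and $p,g\in X^*$, put
$$\Lambda(y,p;z,g)=\langle By,y-z\rangle+f(y)-f(z)+\langle g,y\rangle-\langle p,z\rangle.$$
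This function is weakly upper semi-continuous in $(z,g)$. The following lemma adapts the argument of Debrunner and Flor [15].

**Lemma 2.1** Let $B$ be $\omega$-monotone. Let $K\subset D$ be a finite-dimensional compact convex set meeting $D_f$, and let $P\subset X^*$ be the convex hull of a nonempty finite set. Then there are $z\in K\cap D_f$ and $g\in P$ such that $\langle g,z\rangle=\max_{p\in P}\langle p,z\rangle$ and
$$\langle By+g,y-z\rangle+f(y)-f(z)\ge-2\Omega(\|y-z\|),\quad\forall y\in K.\tag{6}$$

*Proof.* For $(y,p)\in(K\cap D_f)\times P$, the set of $(z,g)\in K\times P$ satisfying
$$\Lambda(y,p;z,g)+2\Omega(\|y-z\|)<0\tag{7}$$
is relatively open. Suppose these sets cover $K\times P$. A finite partition of unity and Brouwer's theorem give a convex combination $(z,g)=\sum\lambda_i(y_i,p_i)$ such that (7) holds for every $(y_i,p_i)$ occurring in it. But
$$\sum\lambda_if(y_i)\ge f(z),\qquad\sum\lambda_i\big(\langle g,y_i\rangle-\langle p_i,z\rangle\big)=0,$$
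and, by (3) and (5),
$$\sum_i\lambda_i\langle By_i,y_i-z\rangle=\frac12\sum_{i,l}\lambda_i\lambda_l\langle By_i-By_l,y_i-y_l\rangle\ge-2\sum_i\lambda_i\Omega(\|y_i-z\|).$$
This contradicts the average of the inequalities (7).

Hence some $(z,g)$ satisfies (7) for no $(y,p)$. In particular $f(z)<\infty$. The choice $y=z$ gives the maximality of $g$, and the choice $p=g$ gives (6). ∎

**Theorem 2.1** Let $X$ be reflexive and let $\omega$ be a modulus. For all $D,f$ as in Section 1 and every $\omega$-monotone $B:D\to X^*$, inequality (1) is solvable whenever $\varepsilon>8192\,V_X(a)+3\omega(d)$. Thus
$$R_X(\omega,d)\le8192\,V_X(a)+3\omega(d).$$

*Proof.* We will add a convex penalty at each scale $r_j$. The penalties keep finite-dimensional solutions near a norm-compact set, and the game controls the sum of their slopes.

After a translation, $0\in D_f$. Let $v>V_X(a)$ and $M=4096$. Fix a strategy which guarantees the bound $Mv$ in the game with weights $Ma_j$.

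*Step 1. Construction.* We choose finite-dimensional subspaces $E_0\subset E_1\subset\cdots$ of $X$ and finite sets $G_j$ with
$$0\in G_j\subset Q_j:=\{q\in E_j^\perp:\|q\|\le Ma_j\}.$$
We use the notation
$$P_{-1}=\{0\},\qquad P_j=P_{j-1}+\operatorname{conv}G_j,\qquad H_j=P_{j-1}+Q_j,$$
$$D_j=\{z\in D:\operatorname{dist}(z,E_i)\le r_i\text{ for }1\le i\le j\}.$$
The subspaces will satisfy the following condition.

(S) $E_j$ contains the subspace named by the strategy in round $j$ after every history in which $q_i\in G_i$ for $i\equiv j\pmod 2$ and $q_i=0$ for the other $i<j$.

Condition (S) concerns finitely many histories and only the sets $G_i$ with $i\le j-2$. Given any $q_i\in G_i$, it makes the even terms and the odd terms, each padded with zeros, two legal plays. By convexity,
$$\|g\|\le2Mv\quad\text{for all }g\in P_j,\ j\ge0.\tag{8}$$

Choose $E_0$ by (S). Suppose that $E_0,\dots,E_j$ and $G_0,\dots,G_{j-1}$ are given. Cover $D_j$ by a finite family $\mathcal Y_j$ of nonempty closed convex subsets of $D_j$ of diameter at most $3r_j$. For $j=0$ take $D$ itself. For $j\ge1$ the set $D_j$ lies within $r_j$ of a bounded subset of $E_j$, so we may intersect it with finitely many balls of radius $3r_j/2$.

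For $Y\in\mathcal Y_j$ put $\rho_Y(y)=\sup_{u\in Y}\|y-u\|$. Call $Y$ *good* if some $(z_Y,g_Y)\in Y\times H_j$ satisfies
$$\Lambda(y,p;z_Y,g_Y)\ge-3\Omega(\rho_Y(y)),\quad\forall(y,p)\in D_f\times H_j.\tag{9}$$
Fix such a pair for every good $Y$. Necessarily $f(z_Y)<\infty$.

If $Y$ is not good, the weak compactness of $Y\times H_j$ gives finitely many pairs $(y,p)\in D_f\times H_j$ such that every element of $Y\times H_j$ violates the inequality in (9) for one of them. We call these pairs the *tests* for $Y$.

Choose $E_{j+1}\supset E_j$ satisfying (S) and containing all the points $z_Y$ and all the test points $y$. After that, choose $G_j$ so large that $P_j$ contains all the $g_Y$ and all the test functionals $p$, and that the function $\varphi_j(x)=\max_{q\in G_j}\langle q,x\rangle$ satisfies
$$\varphi_j(x)\ge\tfrac23Ma_j\operatorname{dist}(x,E_j),\quad\forall x\in E_{j+1}.\tag{10}$$
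This is possible by the Hahn–Banach theorem and the compactness of the unit sphere of $E_{j+1}/E_j$.

The function $\varphi_j$ is nonnegative and $Ma_j$-Lipschitz, and it vanishes on $E_j$. The support function of $P_j$ is $\Phi_j=\varphi_0+\dots+\varphi_j$.

*Step 2. Every $\mathcal Y_n$ has a good member.* Apply Lemma 2.1 with $K=D_n\cap E_{n+1}$ and $P=P_n$. We obtain $z$ and $g=g_0+\dots+g_n$, where $g_i\in\operatorname{conv}G_i$ and $\langle g,z\rangle=\Phi_n(z)$. For $0\le j\le n$ consider the statement
$$\operatorname{dist}(z,E_i)<r_i\quad\text{for }1\le i\le j.\tag{11}$$
It is vacuous for $j=0$. Assume it for $j$, and take $Y\in\mathcal Y_j$ containing $z$. We show that $Y$ is good and, if $j<n$, that (11) holds for $j+1$.

Let $y\in D_f\cap E_{j+1}$ and $y_t=z+t(y-z)$. For small $t>0$ we have $y_t\in K$. Indeed, the constraints with $i\le j$ are strict at $z$, and $y\in E_i$ for $i>j$. Insert $y_t$ in (6), use the convexity of $f$ and divide by $t$. Since (3) gives $\langle By-By_t,y-z\rangle\ge-\Omega(\|y-z\|)$, we obtain
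$$\langle By+g,y-z\rangle+f(y)-f(z)\ge-3\Omega(\|y-z\|).$$
Put $\hat g=g_0+\dots+g_j\in H_j$. Then $\langle\hat g,y\rangle=\langle g,y\rangle$, and $\langle p,z\rangle\le\langle g,z\rangle$ for $p\in P_j\subset P_n$. Therefore
$$\Lambda(y,p;z,\hat g)\ge-3\Omega(\rho_Y(y)),\quad\forall y\in D_f\cap E_{j+1},\ p\in P_j.$$
If $Y$ were not good, $(z,\hat g)$ would pass all its tests. So $Y$ is good.

Now let $j<n$. We have $z_Y\in D_j\cap E_{j+1}\subset K$, so the midpoint $y=(z+z_Y)/2$ lies in $K\cap Y\cap D_f$. Choose $p\in P_j$ with $\langle p,z_Y\rangle=\Phi_j(z_Y)$, and add (6) and (9). The terms with $By$ cancel, and $2f(y)\le f(z)+f(z_Y)$. Using (5), we get
$$\Phi_n(z)+\Phi_j(z_Y)-\langle g+g_Y,y\rangle\le2\Omega(6r_{j+1})+3\Omega(12r_{j+1})\le504\,a_{j+1}r_{j+1}.$$
Since $g_Y\in P_j$ and $\Phi_n(z_Y)=\Phi_j(z_Y)$,
$$2\langle g+g_Y,y\rangle\le\Phi_n(z)+\Phi_j(z)+2\Phi_j(z_Y).$$
It follows that
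$$\varphi_{j+1}(z)\le\Phi_n(z)-\Phi_j(z)\le1008\,a_{j+1}r_{j+1}.\tag{12}$$

Suppose that $\operatorname{dist}(z,E_{j+1})=r_{j+1}$. There is $x\in E_{j+2}$ with $\|x-z\|\le r_{j+1}/4$; when $j+1=n$, take $x=z$. By (10),
$$\varphi_{j+1}(z)\ge Ma_{j+1}r_{j+1}\Big(\frac23\cdot\frac34-\frac14\Big)=1024\,a_{j+1}r_{j+1}.$$
This contradicts (12). Hence (11) holds for $j+1$, and the induction reaches $j=n$.

*Step 3. Passage to the limit.* Let $(z^n,g^n)$ be the pair attached to a good member of $\mathcal Y_n$. Taking $p=g^n$ in (9) and using (8), we find
$$\langle By,y-z^n\rangle+f(y)-f(z^n)\ge-2Mv\|y-z^n\|-3\Omega(\|y-z^n\|+3r_n),\quad\forall y\in D_f.$$
For each $j$, all $z^n$ with $n\ge j$ lie in $D_j$, which is covered by finitely many sets of diameter at most $3r_j$. So a subsequence converges in norm to some $z\in D$. By the lower semi-continuity of $f$, the point $z$ is a $(2Mv+3\omega(d))$-solution. ∎

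**Corollary 2.1** Let $D,f$ be as in Section 1, let $A$ be $\omega$-monotone, and let $\|A_hx-Ax\|\le h$ on $D$. Let $U$ be any selection of the duality mapping. If $\varepsilon>h+8192V_X(a)+3\omega(d)$, then (2) is solvable for all $\alpha\ge0$ and all $y_\delta\in X^*$.

*Proof.* Apply Theorem 2.1 to the $\omega$-monotone operator $A+\alpha U-y_\delta$ with the parameter $\varepsilon-h$. ∎

**Remark 2.1** Theorem 2.1 cannot be obtained by uniform approximation with monotone operators, even in the Euclidean plane. On $D=[-1,1]\times[0,\pi]$ put
$$F(x)=nx_1-n^{-1}\cos nx_2,\qquad Bx=\operatorname{sign}F(x)\,\nabla F(x).$$
The sign function is monotone, and $\nabla F$ has modulus of continuity at most $\min(nt,2)$. Hence $B$ satisfies (3) with $\omega(t)=2\min(nt,2)\le4$.

At the points $x^i=((-1)^i/(2n^2),\,i\pi/n)$, $0\le i\le n$, we have $Bx^i=(-(-1)^in,0)$. Let $A=(A_1,A_2)$ be monotone and within $h\le n/2$ of $B$. The first coordinate contributes at most $-1/n$ to $\langle Ax^{i+1}-Ax^i,x^{i+1}-x^i\rangle$. Thus $A_2x^{i+1}-A_2x^i\ge1/\pi$, and summation gives $h\ge n/(2\pi)$.

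## 3. Lower Bounds and Characterization of Stability

### 3.1. Operators Acting at a Single Scale

**Lemma 3.1** 1) We always have $R_X(\omega,d)\ge\omega(d)/2$.

2) Let $D=\{x:\|x\|\le d/2\}$, let $f=0$, and let $B$ be continuous. If $z$ is an $\varepsilon$-solution and $\langle Bz,z\rangle\ge-\mu d/2$, then $\|Bz\|\le2\varepsilon+\mu$.

*Proof.* 1) Take $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$. On $D=\{tu:|t|\le d/2\}$ the operator $B(tu)=-t\,\omega(d)u^*/d$ is $\omega$-monotone. For any $z\in D$, an endpoint $x\ne z$ gives $\langle Bx,x-z\rangle=-\frac12\omega(d)\|x-z\|$.

2) Insert $z+t(x-z)$ in (1) and let $t\downarrow0$. This gives $\langle Bz,x-z\rangle\ge-\varepsilon d$. Now minimize over $x\in D$. ∎

We need a version of the Lin–Sternfeld construction [11] whose values have small supports. The reversal of direction inside a tube is borrowed from Hirsch, Papadimitriou and Vavasis [16]. Coordinates are indexed by $n\ge0$.

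**Lemma 3.2** There are an absolute constant $L$ and a map $T:c_0\to\ell_1$ such that each $Tx$ is a probability vector with at most three nonzero entries, and
$$\|Tx-Ty\|_1\le L\|x-y\|_\infty,\qquad\|x-Tx\|_\infty\ge1/24.$$

*Proof.* Put $\gamma(u)_n=(1-|u-n|)_+$ for $u\ge0$, and $\gamma(u)=\gamma(0)$ for $u<0$. The curve $\gamma$ is $2$-Lipschitz into $\ell_1$. Let $\rho(x)$ be the distance in $c_0$ from $x$ to this curve. Put $\eta=1/24$ and $W=\{\rho<3\eta\}$.

For $x\in W$ choose $u\ge0$ with $\|x-\gamma(u)\|_\infty<1/8$, and let $\nu$ be an integer nearest to $u$. Then $x_\nu>3/8$. Define
$$t(x)=\frac{\sum_nn\,(x_n-1/4)_+}{\sum_n(x_n-1/4)_+}.$$
The denominator exceeds $1/8$, and only indices with $|n-u|<1$ contribute. Hence $|t(x)-\nu|<3/2$. If $y\in W$ and $\|x-y\|_\infty\le1/8$, then only these indices contribute to $t(y)$ as well. There are at most two of them, and they are consecutive, so $|t(x)-t(y)|\le8\|x-y\|_\infty$.

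Let $\psi=3$ on $[0,\eta]$ and $\psi=-3$ on $[2\eta,\infty)$. Let $\chi=1$ on $[0,2\eta]$ and $\chi=0$ on $[3\eta,\infty)$. Extend both affinely to the remaining intervals. Set $Tx=\gamma(0)$ outside $W$, and
$$Tx=\big(1-\chi(\rho(x))\big)\gamma(0)+\chi(\rho(x))\,\gamma\big(t(x)+\psi(\rho(x))\big),\quad x\in W.$$

The Lipschitz estimate follows from the above for $x,y\in W$ at distance at most $1/8$. It is trivial at larger distances. If $x\in W$ and $y\notin W$, then $\|Tx-Ty\|_1\le2\chi(\rho(x))\le48\|x-y\|_\infty$.

If $\rho(x)\ge\eta$ and $Tx$ lies on the curve, then $\|x-Tx\|_\infty\ge\eta$. This leaves two cases: $\rho(x)<\eta$, and $2\eta<\rho(x)<3\eta$ with $t(x)>3$. In both, $|t(x)-\nu|<3/2$ gives $(Tx)_\nu=0$, whereas $x_\nu>3/8$. ∎

Put $\kappa=1/48$ and $m(t)=\operatorname{sign}(t)(|t|-\kappa)_+$, and let $m$ act on $c_0$ coordinatewise. Then $m(x)$ is finitely supported, and
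$$\|m(x)-Tx\|_\infty\ge\kappa.\tag{13}$$
For $S,S'\in[0,1]$ and $t,t'\in\mathbb R$ we have
$$\big(m(t)-S-m(t')+S'\big)(t-t')\ge-|S-S'|\min(|t-t'|,2).\tag{14}$$
Indeed, $m$ is nondecreasing, and $|m(t)-m(t')|\ge1$ when $|t-t'|\ge2$.

**Definition 3.1** Let $(q_n)$ be a weakly null sequence in the unit ball of $X^*$, let $r>0$, and let $\varnothing\ne Z\subset X$. Put
$$\xi(z)=\big(\langle q_n,z\rangle/r\big)_n,\qquad\lambda(z)=\big(1-\operatorname{dist}(z,Z)/r\big)_+,\qquad\beta(z)=m(\xi(z))-\lambda(z)T\xi(z).$$
The *block* with row $(q_n)$, scale $r$ and set $Z$ is the operator $bz=\sum_n\beta_n(z)q_n$.

The map $z\mapsto\lambda(z)T\xi(z)$ is $(L+1)/r$-Lipschitz into the unit ball of $\ell_1$. Near any point only finitely many coordinates of $m(\xi(z))$ are nonzero. So $b$ is continuous, and $\beta$ is $(L+2)/r$-Lipschitz into $c_0$. By (14), with $t=\|z-z'\|$,
$$\langle bz-bz',z-z'\rangle\ge-C\min(t^2/r,\,r).\tag{15}$$
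The left side is nonnegative if $\lambda(z)=\lambda(z')=0$. Again by (14), the negative terms of the sum
$$\langle bz,z\rangle=\sum_nr\,\beta_n(z)\xi_n(z)\tag{16}$$
add up to at least $-2r\lambda(z)$. Finally, (13) gives $\max_n|\beta_n(z)|\ge\kappa$ for $z\in Z$.

### 3.2. The Exact Order in Classical Spaces

Let $J$ consist of $0$ and all $j\ge1$ with $a_j\ge a_{j-1}/2$. The ratio $a_j/r_j$ is nondecreasing, and it at least doubles from one element of $J$ to the next. Summing separately over $r_j\le t$ and $r_j>t$, we obtain
$$\sum_{j\in J}a_j\min(t^2/r_j,\,r_j)\le\tfrac43\Omega(t)+2\Omega(t).\tag{17}$$
If $i$ is the largest element of $J$ not exceeding $j$, then $a_j\le2^{i-j}a_i$. Grouping the indices by the value of $j-i$ gives
$$\|a\|\le2\|a\mathbf 1_J\|\tag{18}$$
for every sequence norm invariant under permutations and changes of sign. Here the norm of an infinite sequence is the supremum of the norms of its truncations.

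**Proposition 3.1** Let $I\subset J$ be finite, and for $j\in I$ let $(q_{j,n})_n$ be weakly null in the unit ball of $X^*$. Suppose that $\|\sum c_{j,n}q_{j,n}\|\ge w$ for every finite combination such that $\max_n|c_{j,n}|\ge a_j$ for all $j\in I$. Then $R_X(\omega,d)\ge cw$.

*Proof.* Let $b_j$ be the block with row $(q_{j,n})_n$, scale $r_j$ and set $X$. Put $B=\sum_{j\in I}a_jb_j$. By (15) and (17), $B$ is $C\omega$-monotone. For all $z$ we have $\|Bz\|\ge\kappa w$ and $\langle Bz,z\rangle\ge-3d\,\omega(d)$. The two parts of Lemma 3.1 give
$$\kappa w\le2CR_X(\omega,d)+6\omega(d)\le(2C+12)R_X(\omega,d).\qquad∎$$

**Theorem 3.1** Let $\omega$ be a modulus. In the following statements both sides may be infinite.

1) Let $X$ be infinite-dimensional and reflexive, with a $1$-symmetric basis. Let $\|a\|_*$ be the supremum of $\|\sum_{j\le n}a_jy_j\|$ over all $n$ and all disjointly and finitely supported $y_j$ in the unit ball of $X^*$. Then, with absolute constants,
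$$R_X(\omega,d)\asymp V_X(a)\asymp\|a\|_*.$$

2) Let $1<p<\infty$. We have $R_X(\omega,d)\asymp V_X(a)$ and formula (4), with $s=p'$ for $\ell_p$, with $s=2$ for infinite-dimensional Hilbert space, and with $s=\min(2,p')$ for $L_p[0,1]$. Only in the last case do the constants depend on $p$.

*Proof.* 1) The first player names the spans of longer and longer initial parts of the basis. He can thereby force the $q_j$ to be disjoint finite blocks, up to errors with arbitrarily small sum. Hence $V_X(a)\le\|a\|_*$. Also $\omega(d)=a_0\le V_X(a)$, because $X$ is infinite-dimensional. Theorem 2.1 gives $R_X(\omega,d)\le CV_X(a)$.

Conversely, let $I\subset J$ be finite, and take disjointly and finitely supported $y_j$, $j\in I$, in the unit ball of $X^*$. Let the $q_{j,n}$ be copies of $y_j$, all with disjoint supports. Each row is weakly null. By symmetry and unconditionality, Proposition 3.1 applies with $w=\|\sum_{j\in I}a_jy_j\|$. By (18), $R_X(\omega,d)\ge c\|a\|_*$.

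2) Since $a_j/4\le\omega\le a_j$ on $[r_{j+1},r_j]$, the right side of (4) is comparable to $\|a\|_{\ell_s}$. The case of $\ell_p$ is contained in 1).

In Hilbert space the first player can force orthogonality, so $V_X(a)\le\|a\|_{\ell_2}$. The space $L_{p'}$ has type $s=\min(2,p')$ and its Haar basis is unconditional [17]. Thus disjoint Haar blocks satisfy $\|\sum y_j\|\le C_p(\sum\|y_j\|^s)^{1/s}$, and the strategy from 1) gives $V_X(a)\le C_p\|a\|_{\ell_s}$.

In both cases $X^*$ contains a copy of $\ell_s$. In $L_{p'}$ it is spanned by disjoint indicators or by the Rademacher functions. Split its basis into rows and apply Proposition 3.1 and (18). ∎

**Remark 3.1** These estimates pass to isomorphic spaces, with other constants. This covers every reflexive space with a symmetric basis, and the Sobolev spaces $W^{k,p}(\mathbb R^n)$, which are isomorphic to $L_p$. For $\omega(t)=h\min(t/r,1)$ with $r\le d$, formula (4) reads
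$$R_X(\omega,d)\asymp h\,\big(1+\log(d/r)\big)^{1/s}.$$

### 3.3. The Spaces in Which Solvability Is Stable

**Theorem 3.2** For a reflexive space $X$ the following are equivalent.

1) There is $C_X$ such that $R_X(\omega,d)\le C_X\,\omega(d)$ for all $d>0$ and all moduli with $\omega(0+)=0$.

2) $R_X(\omega,d)<\infty$ for all $d>0$ and all moduli with $\omega(0+)=0$.

3) $X^*$ is asymptotic $c_0$.

The main task is to show that 2) implies 3). When 3) fails, the game supplies a tree of functionals in place of the independent rows of Proposition 3.1. The row used at a fine scale must therefore depend on the position of $z$ at the coarser scales. Moreover, we cannot prescribe the signs of the coefficients $\beta_n(z)$.

A *tree of height $k$* is a family indexed by the nonempty sequences $s$ of nonnegative integers of length $|s|\le k$. We write $s|j$ for an initial segment, $s^-$ for the parent and $s^\frown n$ for a child. A *row* is the sequence of children of a node or of the empty sequence. To *prune* is to replace rows by subsequences, keeping their descendants, and to relabel. This is the standard technique of [18].

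**Lemma 3.3** Suppose that $X^*$ is not asymptotic $c_0$, and let $N>0$. There are $k$, positive numbers $\theta_1,\dots,\theta_k$ with sum at least $N$, and trees $(x_s)\subset X$, $(q_s)\subset X^*$ of height $k$ such that:

1) $\|q_s\|\le1$, and the whole family $(q_s)$, enumerated as a sequence, is weakly null;

2) $\langle q_s,x_t\rangle=0$ for $s\ne t$, and $\langle q_s,x_s\rangle\ge\theta_{|s|}$;

3) $\|\sum_{j=1}^kx_{s|j}\|\le1$ whenever $|s|=k$.

*Proof.* Put $N'=32N+2$ and choose $k$ with $V_X(1^k)>N'$. Call a position *winning* if from there the first player cannot ensure that the sum of all $k$ answers has norm at most $N'$. The initial position is winning. Otherwise the first player would control the partial sums too, since the second player may finish with zeros.

At a winning position of length less than $k$, the set of answers leading to winning positions meets $F^\perp$ for every finite-dimensional $F$. Thus $0$ is in its weak closure. In a reflexive space, a point in the weak closure of a bounded set is the weak limit of a sequence from that set [19, Section 2.8]. We obtain a tree $(p_s)$ in the unit ball of $X^*$ with weakly null rows, and unit vectors $u_s\in X$ for $|s|=k$, such that
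$$\Big\langle\sum_{j=1}^kp_{s|j},u_s\Big\rangle>N'.$$

Pruning from the last level upwards, we may define $u_s$ for $0\le|s|<k$ as the weak limit of $u_{s^\frown n}$. Put $x_s=u_s-u_{s^-}$. The rows of $(x_s)$ are weakly null, and its sums along branches have norm at most $2$. Along a branch, writing $j$ for $s|j$,
$$\Big\langle\sum_jp_j,u_k\Big\rangle=\sum_j\Big(\langle p_j,x_j\rangle+\langle p_j,u_{j-1}\rangle+\langle p_1+\dots+p_{j-1},x_j\rangle\Big).$$
After pruning, the last two terms in each bracket have sum at most $1/k$. Hence $\sum_j\|x_{s|j}\|\ge N'-1$.

The space $X$ is infinite-dimensional, so it contains a normalized weakly null sequence $(w_n)$. Replace each $x_{s^\frown n}$ of norm less than $1/k$ by $w_n/k$. The rows remain weakly null, all norms lie in $[1/k,2]$, and the branch sums have norm at most $4$.

A finite colouring of the branches becomes constant after pruning, by the pigeonhole principle applied level by level. So we may assume that $\lfloor k\|x_s\|\rfloor/k=\theta'_{|s|}$ depends only on $|s|$. Then $\theta_j'>0$ and $\sum\theta_j'\ge N'-2$.

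List the nodes so that each follows its parent and its earlier siblings. Carrying out Mazur's selection of a basic sequence [17] in this order, we prune so that the whole family $(x_s)$ is basic with constant at most $2$. The Hahn–Banach theorem gives functionals $q_s$ with
$$\|q_s\|\le4,\qquad\langle q_s,x_s\rangle=\|x_s\|,\qquad\langle q_s,x_t\rangle=0\quad(t\ne s).$$
Prune so that every row of $(q_s)$ converges weakly. Its limit annihilates all the $x_t$, and we subtract it from the row. Now the rows are weakly null and $\|q_s\|\le8$.

The weak topology is metrizable on bounded subsets of the closed span of the $q_s$. Enumerate the rows, and delete from the $i$-th row the finitely many nodes whose functionals are at distance more than $1/i$ from $0$ in such a metric. The remaining family is weakly null. Finally, divide $x_s$ by $4$ and $q_s$ by $8$, and put $\theta_j=\theta_j'/32$. ∎

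**Proposition 3.2** Suppose that $X^*$ is not asymptotic $c_0$. For every $N\ge1$ there are $r>0$ and a continuous $B:X\to X^*$ satisfying (3) with $\omega(t)=C\min(t/r,1)$, such that
$$\langle Bz,z\rangle\ge-1\quad\text{and}\quad\|Bz\|>N\qquad\text{whenever }\|z\|\le1.$$

*Proof.* Take the trees of Lemma 3.3 with $\sum\theta_j>8N/\kappa$.

*Step 1. Cells.* For $j=0,\dots,k$ we construct a countable family $\mathcal C_j$ of *cells*. A cell $\tau\in\mathcal C_j$ carries a nonempty set $Z_\tau\subset X$, two nodes $s^+(\tau),s^-(\tau)$ of length $j$, and a colour. In $\mathcal C_j$ there will be finitely many colours, and the sets of distinct cells of the same colour will be at distance at least some $\rho_j>0$. The family $\mathcal C_0$ has one cell, with $Z_\tau=X$ and both nodes empty.

Let $\mathcal C_j$ be given, with $j<k$. Give each of its colours a scale $4^{-l}<\rho_j/2$, $l\ge1$, never using a scale twice in the whole construction. Let $r_\tau$ be the scale of the colour of $\tau$. Choose distinct positive integers $\iota(\tau,n,\sigma)$ for $\tau\in\mathcal C_j$, $n\ge0$ and $\sigma=\pm$. Put
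$$Q_{\tau,n}=\tfrac12\big(q_{s^+(\tau)^\frown\iota(\tau,n,+)}+q_{s^-(\tau)^\frown\iota(\tau,n,-)}\big).$$
Let $b_\tau$ be the block with row $(Q_{\tau,n})_n$, scale $r_\tau$ and set $Z_\tau$. Denote its cutoff by $\lambda_\tau$ and its coefficients by $\beta_{\tau,n}$.

Choose an integer $K_j$ such that
$$K_j\ge3+\frac{2(N+1)}{\kappa^2r_\tau}\quad\text{for all }\tau\in\mathcal C_j.$$
Divide $[\kappa/2,\kappa]$ into equal parts by points $t_0<\dots<t_{K_j+1}$. For $\tau\in\mathcal C_j$, $0\le i\le K_j$ and a nonempty finite set $A$ of pairs $(n,\sigma)$, let $Z_{(\tau,i,A)}$ consist of those $z\in Z_\tau$ for which
$$\sigma\beta_{\tau,n}(z)\ge t_{i+1}\ \text{ if }(n,\sigma)\in A,\qquad\sigma\beta_{\tau,n}(z)\le t_i\ \text{ if }(n,\sigma)\notin A.$$
The triples $\tau'=(\tau,i,A)$ with nonempty set form $\mathcal C_{j+1}$. The colour of $\tau'$ is the pair consisting of the colour of $\tau$ and the index $i$.

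Consider two distinct new cells of the same colour. If they come from different $\tau$, they are at distance at least $\rho_j$. Otherwise their sets $A$ differ, so some coefficient $\beta_{\tau,n}$ differs by at least $t_{i+1}-t_i$ between them. The coefficients are $(L+2)/r_\tau$-Lipschitz and there are finitely many scales. Hence a suitable $\rho_{j+1}>0$ exists.

For each $\tau'=(\tau,i,A)$ select one pair $(n,\sigma)\in A$, and set
$$s^\sigma(\tau')=s^\sigma(\tau)^\frown\iota(\tau,n,\sigma),\qquad s^{-\sigma}(\tau')=s^{-\sigma}(\tau)^\frown0.\tag{19}$$
Thus one node records positive coefficients and the other records negative ones.

*Step 2. The operator.* Put
$$B=\sum_{j<k}\ \sum_{\tau\in\mathcal C_j}b_\tau.$$
Each $q_s$ occurs in at most one $Q_{\tau,n}$, and in none if $s$ ends with $0$. Therefore the whole family $(Q_{\tau,n})$ is weakly null. As there are finitely many scales, only finitely many terms involving $m$ are nonzero near any point. For each scale, the supports of the cutoffs $\lambda_\tau$ are uniformly separated. So $B$ is well defined and continuous.

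Given $z,z'$, at most two blocks of each scale have a nonzero cutoff at $z$ or $z'$. The other blocks contribute nonnegative amounts to $\langle Bz-Bz',z-z'\rangle$. The scales are distinct powers of $4$. Summing (15), we obtain (3) with $\omega(t)=C\min(t/r,1)$, where $r$ is the least scale.

Expand $\langle Bz,z\rangle$ by (16). At most one cutoff of each scale is nonzero at $z$, so the negative terms add up to at least $-2\sum_{l\ge1}4^{-l}>-1$.

*Step 3. The lower bound.* Suppose that $\|z\|\le1$ and $\|Bz\|\le N$. Then the positive terms in the expansion of $\langle Bz,z\rangle$ add up to at most $N+1$.

Let $z\in Z_\tau$ with $\tau\in\mathcal C_j$ and $j<k$. Apart from at most three indices, every $n$ with $|\beta_{\tau,n}(z)|>\kappa/2$ lies outside the support of the corresponding value of $T$. Such an index contributes at least $r_\tau\kappa^2/2$ to the expansion. Hence there are at most $K_j$ indices with $|\beta_{\tau,n}(z)|>\kappa/2$.

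It follows that one of the $K_j+1$ intervals $(t_i,t_{i+1})$ contains none of the numbers $|\beta_{\tau,n}(z)|$. Since $\max_n|\beta_{\tau,n}(z)|\ge\kappa$, we have $z\in Z_{(\tau,i,A)}$ for some nonempty finite $A$.

Thus $z$ belongs to the sets of a chain of cells $\tau_0,\dots,\tau_k$. The pairs $(n_j,\sigma_j)$ selected in passing from $\tau_j$ to $\tau_{j+1}$ satisfy $\sigma_j\beta_{\tau_j,n_j}(z)\ge\kappa/2$. Let $u^\pm$ be the sum of the $x_s$ along the branch $s^\pm(\tau_k)$, and write $s_j=s^{\sigma_j}(\tau_{j+1})$. By (19) and biorthogonality,
$$\langle Bz,u^+-u^-\rangle=\frac12\sum_{j<k}\sigma_j\beta_{\tau_j,n_j}(z)\langle q_{s_j},x_{s_j}\rangle\ge\frac\kappa4\sum_{j=1}^k\theta_j>2N.$$
But $\|u^+-u^-\|\le2$, a contradiction. ∎

*Proof of Theorem 3.2.* Assume 3), and take $\Gamma>\sup_kV_X(1^k)$. If $\omega(0+)=0$, the sets
$$I_l=\{j:2^{-l-1}a_0<a_j\le2^{-l}a_0\},\quad l\ge0,$$
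are consecutive finite intervals, possibly empty. On $I_l$ the first player uses a strategy for $1^{|I_l|}$, scaled by $2^{-l}a_0$. This gives $V_X(a)\le2\Gamma\omega(d)$, and Theorem 2.1 yields 1). Clearly 1) implies 2).

Suppose that 3) fails. By Proposition 3.2 and Lemma 3.1, for each $i\ge1$ there is $\varrho_i>0$ such that $\omega_i(t)=\min(t/\varrho_i,1)$ satisfies $R_X(\omega_i,2)\ge4^i$. The function $\omega=\sum_i2^{-i}\omega_i$ is a modulus with $\omega(0+)=0$, and $R_X(\omega,2)\ge2^i$ for all $i$. So 2) fails. ∎

**Remark 3.2** The proof shows that Theorem 3.2 remains true if $R_X$ is defined using only balls $D$, the function $f=0$ and continuous operators.

The condition $\omega(0+)=0$ cannot be omitted, even in Tsirelson's space.

**Theorem 3.3** Let $X$ be reflexive and let $\omega$ be a modulus with $\omega(0+)>0$. Then $R_X(\omega,d)<\infty$ if and only if $\dim X<\infty$.

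*Proof.* In finite dimensions, Theorem 2.1 gives $R_X(\omega,d)\le3\omega(d)$. Let $X$ be infinite-dimensional. By rescaling, it suffices to find, for each $N$, a problem with $d=2$ and an absolute constant modulus which has no $N$-solution.

As in Lemma 3.3, there is a biorthogonal system $(e_{j,n},q_{j,n})$, indexed by $j\ge1$ and $n\ge0$, with both families weakly null and $\|q_{j,n}\|\le1$. Put
$$\xi_j(z)=\big(4^j\langle q_{j,n},z\rangle\big)_n,\qquad\beta_j(z)=m(\xi_j(z))-T\xi_j(z),$$
$$D=\{z:\|z\|\le1,\ \|\xi_j(z)\|_\infty\le2\text{ for all }j\},\qquad f(z)=\frac12\sum_{j,n}4^{-j}m(\xi_{j,n}(z))^2.$$
The function $f$ is convex and lower semi-continuous, and $f(0)=0$.

Let $A_l(z)$ be the set of vectors $\sigma e_{j,n}$ with $j\le l$, $\sigma=\pm1$ and $\sigma\beta_{j,n}(z)>\kappa/2$. Put
$$Z_l=\{z\in D:\|v\|\ge\kappa/(4N+2)\text{ for all }v\in\operatorname{conv}A_l(z)\},\qquad Z_0=D.$$
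These sets are closed and decreasing. Their intersection is empty. Indeed, by (13) every row contributes a vector to $\bigcup_lA_l(z)$, and a weakly null sequence has convex combinations of arbitrarily small norm.

Let $\lambda_j(z)=(1-4^j\operatorname{dist}(z,Z_{j-1}))_+$, with $\lambda_j=0$ if $Z_{j-1}$ is empty. Define
$$Bz=-\sum_j\lambda_j(z)\sum_n(T\xi_j(z))_n\,q_{j,n}.$$
The sum over $j$ is locally finite, so $B$ is continuous. For $z,z'\in D$ at distance $t$ we have $\|\xi_j(z)-\xi_j(z')\|_\infty\le\min(4^jt,4)$. Hence
$$\langle Bz-Bz',z-z'\rangle\ge-C\sum_j\min(4^jt^2,4^{-j})\ge-Ct,\qquad|\langle Bz,z\rangle|\le1.$$

Suppose that $z$ is an $N$-solution and that $z\in Z_{l-1}$. Then $\lambda_j(z)=1$ for $j\le l$. Let $v=\sum c_{j,n}\sigma_{j,n}e_{j,n}$ be a convex combination of $A_l(z)$, and put $x_t=(1-t\|v\|)z-tv$. The inequality $\sigma\beta_{j,n}(z)>0$ implies $\sigma\xi_{j,n}(z)>-2$. So $x_t\in D$ for small $t>0$.

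Shrinking $z$ does not increase $f$, and the shift by $tv$ changes only finitely many of its terms. Therefore
$$f(x_t)-f(z)\le-t\sum c_{j,n}\sigma_{j,n}\,m(\xi_{j,n}(z))+o(t).$$
Insert $x_t$ in (1), divide by $t$ and let $t\downarrow0$. We obtain
$$\frac\kappa2\le\sum c_{j,n}\sigma_{j,n}\beta_{j,n}(z)\le(2N+1)\|v\|.$$
Thus $z\in Z_l$. By induction $z$ lies in every $Z_l$, which is impossible. ∎

**Remark 3.3** Theorems 2.1, 3.2 and 3.3 hold in every reflexive space. The two-sided estimate $R_X(\omega,d)\asymp V_X(a)$ has been established for the spaces of Theorem 3.1 and Remark 3.1. We do not know the exact order of $R_X(\omega,d)$ in an arbitrary reflexive space.
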